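# FIRM NONEXPANSIVENESS AS A SUBSTITUTE FOR SMOOTHNESS IN THE SARD–SMALE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prox mappings lose firm nonexpansiveness when convexity is dropped, but their fixed points under a linear tilt $v$ still solve an equation $(I-2T)(m)=v$ with $T$ firmly nonexpansive. Is that enough to make the solutions typically nondegenerate in infinite dimensions, where Lipschitz continuity is not? It is shown to be enough in any abstract Wiener space $V\subset H\subset W$, for instance when $V$ is a Hilbert space with a Hilbert–Schmidt embedding into $H$. If $T:W\to V$ is firmly nonexpansive with bounded range, then Gaussian-almost every $v\in W$ is a regular value of $I-2T$, with derivatives taken along $H$, and has finitely many preimages. This can fail when the Lipschitz constant of $I-2T$ along $H$ exceeds 1 by any amount. As a consequence, for every lower semicontinuous function on $H$ that grows superlinearly in the norm of $V$, and for almost every tilt in $W$, the proximal point algorithm converges linearly from every starting point. With suitable random errors, its limit is almost surely a local minimizer.

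**Keywords:** *prox mappings, firm nonexpansiveness, Sard–Smale theorem, Gaussian measures, hypomonotonicity, error bounds, proximal point algorithm, nonconvex functions*

## 1 Introduction

Let $H$ be a separable real Hilbert space with norm $|\cdot|$. For a lower semicontinuous (lsc) function $f:H\to(-\infty,\infty]$, $f\not\equiv\infty$, the proximal point algorithm takes $x^{k+1}\in\operatorname{prox}_f(x^k)$, where

$$\operatorname{prox}_f(z)=\operatorname{argmin}_x\{f(x)+\tfrac12|x-z|^2\}.\tag{1.1}$$

Its classical convergence theory rests on the firm nonexpansiveness of this mapping. Rockafellar [21] showed for $H=\mathbb R^n$ that the property holds globally only if $f$ is convex, and that for prox-regular $f$ its local version amounts to variational convexity. He also pointed to the obstacles facing an extension to Hilbert spaces. What remains of the convergence theory when $f$ has none of these properties and $H$ is infinite-dimensional?

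One trace of convexity always survives. The mapping $\operatorname{prox}_f$ is monotone [21, Proposition 2], so Minty's parameterization [18] furnishes a firmly nonexpansive $T$ such that $x\in\operatorname{prox}_f(z)$ implies $x=T(z+x)$. For the tilted functions $f_v=f-\langle v,\cdot\rangle$ this gives

$$x\in\operatorname{prox}_{f_v}(x)\quad\Longrightarrow\quad m-2T(m)=v\ \text{ for }\ m=v+2x.\tag{1.2}$$

The behavior of the algorithm for typical $v$ is therefore tied to a question of Sard type: is almost every $v$ a regular value of $I-2T$?

In $\mathbb R^n$ the answer is yes, by Rademacher's theorem and the area formula, and we claim no novelty for that case. In infinite dimensions, the Sard–Smale theorem [24] and its measure-theoretic versions [14, 15, 25] call for continuous differentiability, at least along a dense subspace, which prox mappings generally lack. Differentiability almost everywhere does not by itself fill the gap. It concerns typical points $m$, whereas the solutions for a typical $v$ might all lie in the exceptional set. In $\mathbb R^n$ this is excluded because a mapping with Lipschitz constant $L$ enlarges volumes by at most $L^n$, but nothing is left of that bound when $L>1$ and $n\to\infty$. Firm nonexpansiveness of $T$ says exactly that $I-2T$ has $L=1$. We will show that this borderline case supports a full Sard theorem.

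To give meaning to "almost every," we assume that $H$ is the Cameron–Martin space of a nondegenerate centered Gaussian measure $\gamma$ on a separable Banach space $W$. With $V=W^*$ there are then dense inclusions

$$V\subset H\subset W,\tag{1.3}$$

and the pairing $\langle v,x\rangle$ of $W$ with $V$ extends the inner product of $H$. A tilt drawn from $\gamma$ is white noise over $H$, and the assumption says that this noise acts continuously on $V$. It holds whenever $V$ is a Hilbert space with a dense Hilbert–Schmidt embedding into $H$ and $W$ is its dual. An example is $V=H^s(\Omega)$, $H=L^2(\Omega)$, for a smooth bounded domain $\Omega\subset\mathbb R^d$ and $s>d/2$. The norms of $V$ and $W$ are denoted by $\|\cdot\|$ and $\|\cdot\|_W$, and "almost every" always refers to $\gamma$.

Our central result, Theorem 1, says that for every firmly nonexpansive $T:W\to V$ with bounded range, almost every $v$ is a regular value of $I-2T$. Theorem 2 translates this to generalized equations $v\in F(x)$ in which $F$ is hypomonotone with closed graph and bounded domain. For almost every $v$ they have finitely many solutions and satisfy an error bound. Theorem 3 treats the proximal point algorithm for an arbitrary lsc function growing superlinearly in $\|\cdot\|$. Those iterations can approach saddle points as well as minimizers, so it matters that Theorem 1 covers all solutions. Two examples show that neither firm nonexpansiveness nor the Hilbert–Schmidt condition can be dropped.

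In finite dimensions, generic nondegeneracy was established for convex and lower-$\mathcal C^2$ functions in [11] and for semialgebraic problems in [10]. Generic linear convergence of the proximal point algorithm was obtained for maximal monotone mappings in [22]. For nonconvex functions, convergence is usually derived from a Łojasiewicz inequality [3], and avoidance of nonsmooth saddle points from active manifolds [8]. The infinite-dimensional Sard-type theorems for Lipschitz mappings in [23] and polynomial mappings in [16] concern finitely many equations. Closest to our setting is the theory of transformations of Wiener measure in [25], which contains a Sard lemma for mappings that are continuously differentiable along $H$. Delicate aspects of differentiability along $H$ are explored in [5, 6].

The main new tool is a Gaussian change-of-variables inequality that involves no derivatives (Proposition 1). Its proof develops the observation that a contraction increases the $L^2$ norm of a measure smoothed by a Gaussian kernel, which appears in work on the Kneser–Poulsen conjecture [1].

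## 2 Gaussian properties of firmly nonexpansive mappings

We begin with standard facts about (1.3), for which see [4, Chapter 3]. Each ball $B_M=\{x\in V\mid\|x\|\le M\}$ is compact in $H$, and on it the topology of $H$ agrees with the weak* topology. We always give $B_M$ this topology, so that the pairing is continuous on $W\times B_M$.

Fix an orthonormal basis $e_1,e_2,\dots$ of $H$ lying in $V$, and put

$$P_nv=\sum_{i\le n}\langle v,e_i\rangle e_i,\qquad Q_n=I-P_n,\qquad H_n=P_nW.$$

Let $Z,Z'$ be independent random vectors with law $\gamma$. The coordinates $\langle Z,e_i\rangle$ are independent standard normal variables, and

$$\|Q_nZ\|_W\to0\ \text{ almost surely and in mean},\qquad \eta_n:=\max_{x\in B_M}|Q_nx|\to0.\tag{2.1}$$

Thus $W_0=\{v\mid\|Q_nv\|_W\to0\}$ is a Borel subspace of full measure, and it includes $H$. We will also use a consequence of Lusin's theorem:

$$\begin{array}{l}\text{if }Y_n\to Y\text{ in probability and all have law }\gamma,\text{ then }\Phi(Y_n)\to\Phi(Y)\text{ in}\\ \text{probability for every Borel mapping }\Phi\text{ into a separable metric space.}\end{array}\tag{2.2}$$

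Throughout this section, $T:W\to B_M$ is a mapping that is *firmly nonexpansive* in the sense that

$$|T(m)-T(m')|^2\le\langle m-m',T(m)-T(m')\rangle\quad\text{for all }m,m'\in W,\tag{2.3}$$

and $R=I-2T$. The right side of (2.3) is at most $2M\|m-m'\|_W$, so $T$ is continuous from $W$ into $H$. When $m-m'\in H$, condition (2.3) is the usual one and is equivalent to

$$|R(m)-R(m')|\le|m-m'|.\tag{2.4}$$

The solutions of $R(m)=v$ are the points $m=v+2x$ with $x$ in

$$X(v)=\{x\in B_M\mid x=T(v+2x)\}.$$

This set is nonempty by Schauder's theorem, and (2.3) gives

$$\langle v-v',x-x'\rangle\ge-|x-x'|^2\quad\text{when }x\in X(v),\ x'\in X(v').\tag{2.5}$$

Since $X$ has closed graph and $B_M$ is compact, there are Borel mappings $x_j:W\to B_M$ such that $\{x_j(v)\}_{j\ge1}$ is a dense subset of $X(v)$ for every $v$ [7, Chapter III].

**Proposition 1** (change of variables without derivatives). *The set $X(v)$ is finite for almost every $v$, and for every Borel set $E\subset W$,*

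$$\int\sum_{x\in X(v)}1_E(v+2x)\,e^{-2\langle v,x\rangle-2|x|^2}\,d\gamma(v)\le\gamma(E).\tag{2.6}$$

*In particular, $R$ maps null sets to null sets.*

**Proof.** Fix $c>2$ and positive integers $N,L$. For $j\le N$ put

$$m_j(v)=v+cx_j(v),\qquad \ell_j(v)=c\langle v,x_j(v)\rangle+\tfrac12c^2|x_j(v)|^2,$$

$$D_j=\{v\in W_0\mid \sup\nolimits_n\|P_nv\|_W\le L,\ \ m_j(v)\in E,\ \ x_j(v)\ne x_i(v)\text{ for all }i<j\}.$$

The function $\ell_j$ is bounded on $D_j$. Define a finite measure $\mu$, concentrated on $E\cap W_0$, by

$$\int\chi\,d\mu=\sum_{j\le N}\int_{D_j}\chi(m_j(v))\,e^{-\ell_j(v)}\,d\gamma(v).$$

The main task is to prove that $\mu(W)\le\gamma(E)$.

For $r\in(0,1)$, let $t=r/[2(1-r^2)]$ and $\theta=r/(1+r)$. The Mehler kernel in the first $n$ coordinates can be written as

$$K_r^n(v,v')=(1-r^2)^{-n/2}\exp\Big(-t|P_n(v-v')|^2+\tfrac\theta2\big[|P_nv|^2+|P_nv'|^2\big]\Big).\tag{2.7}$$

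With $Z_r=rZ+\sqrt{1-r^2}\,Z'$ and $Y_n=P_nZ_r+Q_nZ'$, it is the density of the law of $(Z,Y_n)$ with respect to $\gamma\otimes\gamma$. It has the semigroup property

$$\int K^n_{\sqrt r}(v,u)K^n_{\sqrt r}(v',u)\,d\gamma(u)=K^n_r(v,v').$$

Let $\chi$ be a bounded continuous function of finitely many coordinates, and let $\chi_r(m)=\mathbb E\chi(\sqrt r\,m+\sqrt{1-r}\,Z)$. For all large $n$ we have $\chi_r(m)=\int K^n_{\sqrt r}(m,u)\chi(u)\,d\gamma(u)$. The Cauchy–Schwarz inequality therefore yields

$$\Big(\int\chi_r\,d\mu\Big)^2\le J_r^n\int\chi^2\,d\gamma,\qquad\text{where }\ J^n_r=\iint K^n_r\,d\mu\,d\mu.\tag{2.8}$$

To estimate $J_r^n$, take $v\in D_j$, $v'\in D_k$, and abbreviate $x=x_j(v)$, $x'=x_k(v')$. By (2.7),

$$\log\frac{K_r^n(m_j(v),m_k(v'))}{K_r^n(v,v')}=-t\big[2c\langle v-v',x-x'\rangle+c^2|x-x'|^2\big]+\theta\big[\ell_j(v)+\ell_k(v')\big]+\epsilon_n,$$

where $\epsilon_n$ is the error made in deleting the projections $P_n$. It satisfies

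$$|\epsilon_n|\le C\big(\|Q_nv\|_W+\|Q_nv'\|_W+\eta_n^2\big)$$

with $C$ depending only on $r,c,M$. Hence $\epsilon_n$ is bounded on $D_j\times D_k$ uniformly in $n$, and by (2.1) it tends to 0 in probability when $(v,v')=(Z,Y_n)$. By (2.5), the first bracket is at least $c(c-2)|x-x'|^2$. Writing $g_j=1_{D_j}e^{-(1-\theta)\ell_j}$, we obtain

$$J_r^n\le\sum_{j,k\le N}\mathbb E\Big[g_j(Z)g_k(Y_n)\exp\big(-tc(c-2)|x_j(Z)-x_k(Y_n)|^2+\epsilon_n\big)\Big].$$

Since $Y_n\to Z_r$, it follows from (2.2) and bounded convergence that

$$\limsup_{n\to\infty}J_r^n\le\sum_{j,k\le N}\mathbb E\Big[g_j(Z)g_k(Z_r)\exp\big(-tc(c-2)|x_j(Z)-x_k(Z_r)|^2\big)\Big].\tag{2.9}$$

Now let $r\to1$, so that $Z_r\to Z$, $t\to\infty$ and $\theta\to\frac12$. The terms with $j\ne k$ tend to 0 by (2.2), because $x_j\ne x_k$ on $D_j\cap D_k$. The term with $j=k$ is at most $\int g_j^2\,d\gamma$, which tends to $\int_{D_j}e^{-\ell_j}d\gamma$. These limits add up to $\mu(W)$. Since $\chi_r\to\chi$ boundedly, (2.8) gives

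$$\Big(\int\chi\,d\mu\Big)^2\le\mu(W)\int\chi^2\,d\gamma.\tag{2.10}$$

Both measures are concentrated on $W_0$, so (2.10) extends to every bounded continuous $\chi$ on $W$ by way of $\chi\circ P_n$. It then extends to every bounded Borel $\chi$ by density in $L^2(\mu+\gamma)$. The choice $\chi=1_E$ gives $\mu(W)\le\gamma(E)$.

Letting $L\to\infty$ and $N\to\infty$, we arrive at

$$\int\sum_{x\in\{x_j(v)\mid j\ge1\}}1_E(v+cx)\,e^{-c\langle v,x\rangle-c^2|x|^2/2}\,d\gamma(v)\le\gamma(E).$$

For fixed $v$, the exponential is bounded away from 0 on $B_M$. The case $E=W$ thus shows that $\{x_j(v)\mid j\ge1\}$ is finite for almost every $v$, and then it is all of $X(v)$. For open $E$ we get (2.6) from Fatou's lemma as $c\downarrow2$, and outer regularity extends it to all Borel sets. The last assertion holds because the integrand in (2.6) is positive on $R(E)$. □

We next need an auxiliary fact, that at typical points the variation of $T$ is nearly finite-dimensional. As in the Gaussian Sobolev theory of [2], a semigroup maximal function will take the place of covering arguments. The form we use is the Hopf–Dunford–Schwartz inequality [12, Section VIII.7]: for a strongly continuous Markov semigroup $U_\tau$ on $L^1(\gamma)$ that preserves $\gamma$, and an integrable $d\ge0$,

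$$\gamma\Big\{m\ \Big|\ \sup_{t>0}\frac1t\int_0^tU_\tau d(m)\,d\tau>\alpha\Big\}\le\frac2\alpha\int d\,d\gamma.\tag{2.11}$$

We say that $T$ is *differentiable along $H$* at $m$ if there is a bounded linear operator $A$ on $H$ with $|T(m+h)-T(m)-Ah|=o(|h|)$ as $h\to0$ in $H$.

**Proposition 2** (reduction to finitely many coordinates). *Almost every $m$ has the property that for each $\varepsilon>0$ there is an $n$ with*

$$|Q_n[T(m+h)-T(m)]|\le\varepsilon|h|\quad\text{for all }h\in H.\tag{2.12}$$

*At almost every such $m$, the mapping $T$ is differentiable along $H$ with compact derivative.*

**Proof.** By (2.3), the function $s\mapsto\langle e_i,T(m+se_i)\rangle$ is nondecreasing with Lipschitz constant 1. Let $a_i(m)\in[0,1]$ be its lower right derivative at 0, and let $d_n=\sum_{i>n}a_i$. Consider the Ornstein–Uhlenbeck semigroup in the coordinates beyond $n$:

$$U_\tau d(m)=\mathbb E\,d(m_\tau),\qquad m_\tau=P_nm+e^{-\tau}Q_nm+sQ_nZ,\qquad s=\sqrt{1-e^{-2\tau}}.$$

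Integrating by parts in each coordinate of $Z$ and summing with the help of (2.1), we get

$$\mathbb E\langle Q_nZ,T(m_\tau)\rangle=s\,U_\tau d_n(m),\qquad\int d_n\,d\gamma=\mathbb E\langle Q_nZ,T(Z)\rangle\le M\,\mathbb E\|Q_nZ\|_W.\tag{2.13}$$

Let $h\in H$, let $h'$ be either $0$ or $h$, and put $\Delta=T(m_\tau)-T(m+h')$. From (2.3),

$$|\Delta|^2\le s\langle Q_nZ,\Delta\rangle+2M\tau\|Q_nm\|_W+|h||\Delta|,$$

and therefore

$$s\langle Q_nZ,T(m+h')\rangle\le s\langle Q_nZ,T(m_\tau)\rangle+2M\tau\|Q_nm\|_W+\tfrac14|h|^2.$$

Take the maximum over the two choices of $h'$ and then the expectation. The left side is the maximum of two centered jointly Gaussian variables, so

$$\frac s{\sqrt{2\pi}}\,|Q_n[T(m+h)-T(m)]|\le s^2U_\tau d_n(m)+2M\tau\|Q_nm\|_W+\tfrac14|h|^2.\tag{2.14}$$

Fix $\delta>0$. By (2.1), (2.11) and (2.13), the conditions

$$\eta_n\le\delta^2,\qquad M\|Q_nm\|_W\le\delta^2,\qquad\sup_{t>0}\frac1t\int_0^tU_\tau d_n(m)\,d\tau\le\delta^2$$

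hold on a set whose measure tends to 1 as $n\to\infty$. Almost every $m$ thus satisfies them for some $n$. Fix such $m$ and $n$.

If $0<|h|\le\delta/2$, put $t=|h|^2/\delta^2$ and choose $\tau\in[t/2,t]$ with $U_\tau d_n(m)\le2\delta^2$. Then $t/2\le s^2\le2t$, and the right side of (2.14) is at most $7|h|^2$. This gives the inequality in (2.12) with $\varepsilon=25\delta$. If $|h|>\delta/2$, the same inequality holds because its left side is at most $2\eta_n$. Letting $\delta$ run through a sequence tending to 0 proves the first assertion.

By Fubini's theorem and Rademacher's theorem for Hilbert-valued mappings, almost every $m$ is such that $h\mapsto T(m+h)$ is differentiable at 0 on every $H_n$. These derivatives are consistent and have norm at most 1, so they extend to an operator $A$ on $H$. Under (2.12) we have $|Q_nAh|\le\varepsilon|h|$, and hence $A$ is compact. Furthermore, by (2.3) and (2.12),

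$$|T(m+h)-T(m+P_nh)|^2\le\langle Q_nh,T(m+h)-T(m+P_nh)\rangle\le2\varepsilon|h|^2,$$

which implies also that $|AQ_nh|\le\sqrt{2\varepsilon}\,|h|$. Consequently

$$\limsup_{h\to0}\frac{|T(m+h)-T(m)-Ah|}{|h|}\le2\sqrt{2\varepsilon},$$

where $\varepsilon$ is arbitrary. □

## 3 Main results

Call $v$ a *regular value* of $R=I-2T$ if, at every $m\in R^{-1}(v)$, the mapping $T$ is differentiable along $H$ with a compact derivative $A$ for which $I-2A$ is invertible. All solutions lie in $v+H$, so these are the directions of differentiation that bear on the equation.

**Theorem 1** (Sard theorem under firm nonexpansiveness). *In the setting of (1.3), let $T:W\to V$ have bounded range and satisfy (2.3). Then almost every $v\in W$ is a regular value of $I-2T$ and has a finite, odd number of preimages.*

**Proof.** Let $\Omega$ be the set of points $m$ having both properties in Proposition 2, and let $A_m$ be the derivative there. Because $T$ is continuous, these properties can be tested on countably many increments. Hence $\Omega$ is a Borel set and $m\mapsto A_mh$ is Borel for each $h$. By Propositions 1 and 2, $R(W\setminus\Omega)$ is null.

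Let $C_n$ consist of the points $m\in\Omega$ at which (2.12) holds for this $n$ with $\varepsilon=\frac14$ and $I-2A_m$ is not invertible. It remains to prove that each $R(C_n)$ is null. By the Fredholm alternative, noninvertibility means $\inf_{|h|=1}|h-2A_mh|=0$, so $C_n$ is Borel. Its continuous image $R(C_n)$ is then analytic and therefore $\gamma$-measurable. By Fubini's theorem, it suffices to fix $w\in Q_nW$ and show that $P_nR(Y)$ is Lebesgue-null in $H_n$, where

$$Y=\{m\in C_n\mid Q_nR(m)=w\}.$$

For $m,m'\in Y$ we have $Q_n(m'-m)=2Q_n[T(m')-T(m)]$. Thus $m'-m\in H$, and (2.12) gives $|Q_n(m'-m)|\le\frac12|m'-m|$. It follows that

$$|m'-m|\le2|P_n(m'-m)|.\tag{3.1}$$

By (2.4) and (3.1), the formula $\Phi(P_nm)=P_nR(m)$ defines a Lipschitz mapping on $P_nY$. Extend it to a Lipschitz mapping $\Phi:H_n\to H_n$.

Given $m\in Y$, choose $u\ne0$ with $2A_m^*u=u$. Then $P_nu\ne0$, since otherwise $|u|=2|(Q_nA_m)^*u|\le\frac12|u|$. For $m'\in Y$ the difference $R(m')-R(m)$ lies in $H_n$. With $p=P_nm$ and $p'=P_nm'$, we therefore get from (3.1) that

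$$\langle P_nu,\Phi(p')-\Phi(p)\rangle=\langle u,R(m')-R(m)\rangle=o(|p'-p|).$$

If $p$ is a Lebesgue density point of the closure of $P_nY$ and $\Phi$ is differentiable at $p$, this forces $\nabla\Phi(p)^*P_nu=0$. Thus $\det\nabla\Phi=0$ at all points of $P_nY$ outside a Lebesgue-null set. By the area formula [13], the set $\Phi(P_nY)=P_nR(Y)$ is null, as required.

Finiteness was shown in Proposition 1. Finally, $x\mapsto T(v+2x)$ is a continuous mapping of $H$ into a compact set, so $x\mapsto x-T(v+2x)$ has Leray–Schauder degree 1 on large balls. At a regular value each of its zeros has index $\pm1$ [9], and their number must be odd. □

The theorem leaves no room for enlarging the Lipschitz constant in (2.4).

**Example 1.** *Suppose $\dim H=\infty$ and let $L>1$. There is a continuous $T:W\to V$ with bounded range, nonexpansive along $H$, such that $I-2T$ has Lipschitz constant at most $L$ along $H$, and yet for almost every $v$ the equation $(I-2T)(m)=v$ has uncountably many solutions, none of them isolated.*

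**Detail.** Choose $\varepsilon\in(0,\frac12]$ with $(1+\varepsilon)/(1-\varepsilon)\le L$. Let $\varphi$ be the continuous function of period 1 with $\varphi(0)=0$ that has slope 1 on $[0,\varepsilon]$ and slope $-\varepsilon/(1-\varepsilon)$ on $[\varepsilon,1]$. Take $\delta_i>0$ with $\sum\delta_i\|e_i\|<\infty$, which entails $\delta_i\to0$, and put

$$T(m)=\sum_i\delta_i\,\varphi(\langle m,e_i\rangle/\delta_i)\,e_i.$$

The function $t-2\varphi(t)$ has slopes $-1$ and $(1+\varepsilon)/(1-\varepsilon)$, so the Lipschitz claims hold. It takes every real value, and it takes each value in $(-\varepsilon,0)+\mathbb Z$ three times.

The equation separates by coordinates. The events $\langle v,e_i\rangle/\delta_i\in(-\varepsilon,0)+\mathbb Z$ are independent, with probabilities tending to $\varepsilon$, so almost surely infinitely many occur. For each such $i$, any solution can be changed into another by altering only its $i$th coordinate, by at most $2\delta_i$. These changes can be made independently of one another. □

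We turn to generalized equations. A mapping $F:V\rightrightarrows W$ is *hypomonotone* with constant $\rho>0$ if

$$\langle v-v',x-x'\rangle\ge-\rho|x-x'|^2\quad\text{when }v\in F(x),\ v'\in F(x').\tag{3.2}$$

The sum of a monotone mapping and a Lipschitz mapping of $H$ into itself is hypomonotone. This covers variational inequalities over convex sets with nonmonotone Lipschitz operators.

**Theorem 2** (generic regularity of generalized equations). *In the setting of (1.3), let $F$ satisfy (3.2), with domain bounded in $V$ and graph closed in $H\times W$. For almost every $v$ the following hold.*

(a) *The set $F^{-1}(v)$ is finite.*

(b) *For each $\bar x\in F^{-1}(v)$ there is a compact operator $S$ on $H$ such that $x=\bar x+Sy+o(|y|)$ as $(x,y)\to(\bar x,0)$ in $H\times H$ with $v+y\in F(x)$.*

(c) *There exist $\kappa,\delta>0$ such that $\operatorname{dist}_H(x,F^{-1}(v))\le\kappa|y|$ whenever $y\in H$, $|y|\le\delta$ and $v+y\in F(x)$.*

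*Moreover,*

$$\int\sum_{x\in F^{-1}(v)}e^{-2\rho\langle v,x\rangle-2\rho^2|x|^2}\,d\gamma(v)\le1.\tag{3.3}$$

**Proof.** The pairs $(\rho x,v+\rho x)$ with $v\in F(x)$ form a monotone subset of $B_M\times W$ for some $M$. Enlarge it to a set $G$ that is maximal among the monotone subsets of $B_M\times W$.

The Debrunner–Flor lemma [20, Lemma 1.7] says that, for any weak*-to-norm continuous $\phi:B_M\to W$, some pair $(x,\phi(x))$ can be adjoined to $G$ without destroying monotonicity. Apply this to $\phi(x)=m-x$. By maximality, each $m\in W$ admits a point $x=T(m)\in B_M$ with $(x,m-x)\in G$. Monotonicity of $G$ makes this point unique and yields (2.3). By construction,

$$v\in F(x)\quad\Longrightarrow\quad\rho x=T(v+2\rho x).\tag{3.4}$$

Thus $\rho F^{-1}(v)\subset X(v)$, and Proposition 1 gives (a) and (3.3).

Let $v$ be a regular value of $I-2T$, let $\bar x\in F^{-1}(v)$, and let $A$ be the derivative of $T$ at $v+2\rho\bar x$. For $v+y\in F(x)$, put $h=y+2\rho(x-\bar x)$. From (3.4),

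$$\rho(x-\bar x)=Ah+o(|h|),\qquad y=(I-2A)h+o(|h|).$$

This gives (b) with $S=\rho^{-1}A(I-2A)^{-1}$.

If (c) failed, there would be $y^k\to0$ in $H$ and $x^k$ with $v+y^k\in F(x^k)$ and $\operatorname{dist}_H(x^k,F^{-1}(v))>k|y^k|$. By compactness and closedness of the graph, a subsequence of $x^k$ would converge to a point of $F^{-1}(v)$, contradicting (b). □

Inequality (3.3) counts solutions independently of dimension. By Markov's inequality, with probability at least $1-e^{-t}$ their number is at most

$$\exp\Big(t+\sup_{x\in\operatorname{dom}F}\big\{2\rho\langle v,x\rangle+2\rho^2|x|^2\big\}\Big).$$

We can now answer the question about the proximal point algorithm. Call $f$ *coercive in $V$* if $f=\infty$ outside $V$ and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For $v\in W$, let $f_v=f-\langle v,\cdot\rangle$ on $V$ and $f_v=\infty$ elsewhere. If $f\not\equiv\infty$ is lsc on $H$ and coercive in $V$, the lower level sets of $f_v$ are compact in $H$, so $\operatorname{prox}_{f_v}$ is nonempty-valued. We allow relative errors in the following form, starting from $x^0\in H$ and $r_0\ge0$:

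$$x^{k+1}\in\operatorname{prox}_{f_v}(x^k+r_k\zeta^k),\qquad|\zeta^k|\le1,\qquad r_{k+1}=\tfrac14\big(r_k+|x^{k+1}-x^k|\big).\tag{3.5}$$

The exact algorithm is the case $\zeta^k\equiv0$.

**Theorem 3** (generic convergence without convexity). *In the setting of (1.3), let $f\not\equiv\infty$ be lsc on $H$ and coercive in $V$. For almost every $v\in W$ the following hold.*

(a) *Each bounded subset of $H$ contains only finitely many fixed points of $\operatorname{prox}_{f_v}$.*

(b) *Every sequence generated by (3.5) converges to a fixed point $\bar x$, with $|x^k-\bar x|=O(\beta^k)$ for some $\beta\in(0,1)$.*

(c) *Let $x^0$ and $r_0>0$ be given. Let the $\zeta^k$ be independent, with a common symmetric distribution on the unit ball that is not concentrated on a proper closed subspace of $H$, and let $x^{k+1}$ be selected as a measurable function of $\zeta^0,\dots,\zeta^k$. Then almost surely $\bar x$ is a local minimizer of $f_v$ in $H$, with $f_v(x)\ge f_v(\bar x)+\alpha|x-\bar x|^2$ near $\bar x$ for some $\alpha>0$.*

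**Proof.** Consider any integer $M$ for which $B_M$ meets $\operatorname{dom}f$. Let $g$ be the supremum of the affine functions, with slopes in $W$, that minorize $f+\frac12|\cdot|^2$ on $B_M$. Put

$$\psi(m)=\max_{x\in B_M}\{\langle m,x\rangle-g(x)-\tfrac12|x|^2\}.$$

By compactness and strong concavity there is a unique maximizer $T(m)$, and the value at any other $x$ is lower by at least $\frac12|x-T(m)|^2$. Adding two such inequalities gives (2.3). Also, $\psi(m+h)-\psi(m)$ lies between $\langle h,T(m)\rangle$ and $\langle h,T(m+h)\rangle$, so $T$ is the gradient of $\psi$ along $H$.

If $x\in B_M\cap\operatorname{prox}_{f_v}(z)$, then $f+\frac12|\cdot|^2$ has an affine minorant with slope $v+z$ that is exact at $x$. Hence

$$g(x)=f(x)+\tfrac12|x|^2\quad\text{and}\quad x=T(v+z+x),\ \text{ that is, }\ x\in X(v+z-x).\tag{3.6}$$

Fix $v$ outside the null sets given by Theorem 1 for $T$ and by Theorem 2 for $F=X^{-1}$, for all such $M$.

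A fixed point $x$ satisfies $f_v(x)\le f_v(x')+\frac12|x'-x|^2$ for any chosen $x'\in\operatorname{dom}f$. A set of fixed points that is bounded in $H$ therefore lies in some $B_M$. By (3.6) it then lies in the finite set $X(v)$. This proves (a).

For (b), write $z^k=x^k+r_k\zeta^k$, $y^{k+1}=z^k-x^{k+1}$ and $d_k=|x^{k+1}-x^k|$. Both $|y^{k+1}|$ and $d_k$ are at most $4r_{k+1}$. Comparing $x^{k+1}$ with $x^k$ in the minimization gives, for $k\ge1$,

$$2f_v(x^{k+1})\le2f_v(x^k)-d_k^2+2d_kr_k\le2f_v(x^k)-\tfrac12d_k^2+2r_k^2.$$

Since $4r_{k+1}^2\le\frac12(r_k^2+d_k^2)$, the quantities $E_k=2f_v(x^k)+3r_k^2$ satisfy

$$E_{k+1}+r_{k+1}^2\le E_k.\tag{3.7}$$

They are bounded below, so $r_k$, $d_k$ and $y^k$ tend to 0.

Choose $M$ such that $B_M$ includes $\{x\mid f_v(x)\le\frac12E_1+1\}$. By (3.6), $x^k\in X(v+y^k)$ for $k\ge1$. Theorem 2(c), the finiteness of $X(v)$ and $d_k\to0$ now show that $x^k$ converges to some $\bar x\in X(v)$, with

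$$|x^k-\bar x|\le\kappa|y^k|\le4\kappa r_k\quad\text{for large }k.\tag{3.8}$$

Passing to the limit in (3.5) by lower semicontinuity, we find that $\bar x$ is a fixed point and $f_v(x^k)\to f_v(\bar x)$. Thus $\Delta_k=E_k-2f_v(\bar x)$ decreases to 0.

Comparison of $x^k$ with $\bar x$ gives $2f_v(x^k)-2f_v(\bar x)\le|\bar x-z^{k-1}|^2$. With $C=16(\kappa+1)^2+3$, it follows from (3.7) and (3.8) that, for large $k$,

$$\Delta_k\le Cr_k^2\le C(\Delta_{k-1}-\Delta_k),\qquad r_{k+j}^2\le\Delta_k\le Cr_k^2\quad(j\ge1).\tag{3.9}$$

Hence $\Delta_k$ and $r_k$ decay geometrically, and (3.8) completes the proof of (b).

For (c), let $A$ be the derivative of $T$ at $\bar m=v+2\bar x$. It is self-adjoint, being the derivative of a gradient. It is compact with $0\le A\le I$, and $\frac12$ is not an eigenvalue.

Suppose first that all eigenvalues are below $\frac12$. Then for some $a<\frac12$ and all small $h\in H$,

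$$\psi(\bar m+h)\le\psi(\bar m)+\langle h,\bar x\rangle+\tfrac a2|h|^2.$$

For $x\in B_M$ we have $f(x)+|x|^2\ge\langle\bar m+h,x\rangle-\psi(\bar m+h)$, with equality when $x=\bar x$ and $h=0$, by (3.6). Taking $h=2(x-\bar x)$ yields

$$f_v(x)\ge f_v(\bar x)+(1-2a)|x-\bar x|^2\quad\text{for }x\in B_M\text{ near }\bar x.$$

Outside $B_M$ we have $f_v>f_v(\bar x)+1$. The growth condition in (c) therefore holds in this case.

There are only countably many pairs $(M,\bar x)$ with $\bar x\in X(v)$. So it remains to fix one for which $A$ has an eigenvalue $a\in(\frac12,1]$, and to show that the probability of converging to $\bar x$ within $B_M$ is zero. Let $w$ be a corresponding unit eigenvector and put

$$q=(1-a)/a\in[0,1),\qquad s_k=\langle w,x^k-\bar x\rangle,\qquad\omega_k=\langle w,\zeta^k\rangle.$$

On the event of such convergence, $h^k=y^k+2(x^k-\bar x)$ is $O(r_k)$ by (3.8), and (3.6) gives

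$$x^k-\bar x=Ah^k+o(r_k),\qquad z^{k-1}-\bar x=(I-A)h^k+o(r_k).$$

Thus $s_k+r_k\omega_k=qs_{k+1}+o(r_{k+1})$. Iterating this relation and using (3.9), we obtain

$$s_k+r_k\omega_k+\sum_{j\ge1}q^jr_{k+j}\omega_{k+j}=o(r_k).\tag{3.10}$$

By the assumptions on the errors, there is a $b>0$ such that $\omega_k\ge b$ and $\omega_k\le-b$ have the same probability $p>0$. Choose $J\ge1$ with $\sqrt C\,q^J/(1-q)\le b/2$. Let $\sigma_k=1$ if $s_k\ge0$ and $\sigma_k=-1$ otherwise. The event

$$\sigma_k\omega_{k+j}\ge b\quad\text{for }j=0,\dots,J-1$$

has conditional probability $p^J$ given $\zeta^0,\dots,\zeta^{k-1}$. Almost surely it therefore occurs for infinitely many multiples $k$ of $J$. For all large $k$ of that kind, (3.9) shows that the left side of (3.10) has absolute value at least $br_k/2$. Since $r_k\ge4^{-k}r_0>0$, this contradicts (3.10). □

The passage from an error bound to a linear rate in (b) follows the pattern of Luo and Tseng [17], and the use of noise to exclude unstable limits in (c) is in the spirit of Pemantle [19]. Theorem 1 supplies the error bound and the linearization that such arguments require.

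The perturbations can be made arbitrarily small. Conclusions (a)–(c) of Theorems 2 and 3 hold with probability one for $v=v_0+\sigma Z$, for any $v_0\in W$ and $\sigma>0$. To see this, apply the theorems to $\sigma^{-1}(F-v_0)$ and to $x\mapsto\sigma^{-2}f_{v_0}(\sigma x)$. Any fixed proximal parameter $\lambda>0$ is then covered too, because $\lambda f_v=(\lambda f)_{\lambda v}$.

For a concrete case, take $H=L^2(0,1)$, $V=H^1_0(0,1)$ and

$$f(x)=\int_0^1\big[\tfrac12\dot x(t)^2+\Lambda(t,x(t))\big]\,dt,$$

where $\Lambda$ is any Borel function with values in $[0,\infty]$ that is lsc in its second argument and makes $f\not\equiv\infty$. Theorem 3 applies even when $\Lambda$ is discontinuous or encodes nonconvex state constraints.

We close by showing that a merely compact embedding of $V$ in $H$ would not suffice, whatever distribution were used for the tilts.

**Example 2.** *Let $V$ be a Hilbert space whose embedding into $H$ is dense and compact but not Hilbert–Schmidt, and let $W$ be its dual. For every Borel probability measure $\mu$ on $W$ there is an lsc function $f$, coercive in $V$, such that with positive $\mu$-probability $\operatorname{prox}_{f_v}$ has uncountably many fixed points in a compact set.*

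**Detail.** In a suitable orthonormal basis, $\|x\|^2=\sum x_i^2/a_i^2$ and $\|v\|_W^2=\sum a_i^2v_i^2$, where $a_i\to0$ and $\sum a_i^2=\infty$. By the duality of $\ell^{3/2}$ and $\ell^3$, there are $t_i>0$ with $\sum t_i^2<\infty$ and $\sum(a_i^2t_i)^{2/3}=\infty$. Put $b_i=a_it_i$ and

$$K=\{x\mid x_i=\pm b_i\text{ for all }i\}.$$

This set is bounded in $V$ and compact in $H$. For its indicator $\delta_K$, a point $x\in K$ is fixed under the prox mapping of $(\delta_K)_v$ exactly when $x_i(x_i+v_i)\ge0$ for all $i$. There are thus uncountably many fixed points if $|v_i|\le b_i$ infinitely often.

By conditioning, we may suppose $\mu$ has bounded support. Let $\tau_i=b_i+(\int v_i^2\,d\mu)^{1/2}$, so that $\sum a_i^2\tau_i^2<\infty$. Hölder's inequality,

$$\sum(a_ib_i)^{2/3}\le\Big(\sum b_i/\tau_i\Big)^{2/3}\Big(\sum a_i^2\tau_i^2\Big)^{1/3},$$

shows that $\sum b_i/\tau_i=\infty$. Each event $|v_i|\le2\tau_i$ has probability at least $\frac34$. Hence the sum of $b_i/\tau_i$ over the indices with $|v_i|\le2\tau_i$ diverges with positive probability. Otherwise it would be bounded on a set of probability at least $\frac12$, and integration over that set would give $\sum b_i/\tau_i<\infty$.

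Now choose $u\in W$ at random, with independent coordinates uniform on $[-3\tau_i,3\tau_i]$. When $|v_i|\le2\tau_i$, the probability that $|v_i+u_i|\le b_i$ is $b_i/(3\tau_i)$. By the Borel–Cantelli lemma and Fubini's theorem, some $u$ makes $|v_i+u_i|\le b_i$ hold infinitely often on a set of $v$ with positive $\mu$-measure. The function $f=(\delta_K)_u$ has the claimed property. □
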